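# The Computational Power of Noisy Hebbian Recurrent Neural Networks: A Sharp Dichotomy in the Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite recurrent networks of binary neurons in which every neuron is subjected to Gaussian or logistic noise of constant intensity, and some synapses follow Hebb's rule with bounded weights. The synaptic updates may themselves be noisy, in proportion to the learning rate. The input word is presented repeatedly, and the learning rate $\eta_t$ is an arbitrary nonincreasing sequence. We prove a dichotomy. If $\eta_t\to0$ and $\sum\eta_t=\infty$, the networks eventually decide, with bounded error, every recursive language when their static weights are rational, and every language when one bias is real. The same network works for all such schedules and from every initial state. For every other schedule, only regular languages can be decided. Moreover, for $\eta_t=(t+1)^{-\alpha}$ with rational $0<\alpha<1$, the rational and real networks decide exactly **PSPACE** and **PSPACE/poly** in exponential time. Hence, a local learning rule can restore the universality that noise removes from static networks.

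*Keywords*: Recurrent neural networks; Hebbian plasticity; analog noise; learning rate; stochastic approximation; Turing machines; super-Turing; self-stabilization.

## 1. Introduction

Neurons are unreliable, and synapses change. In the theory of neural computation, these two facts point in opposite directions. Cabessa and Siegelmann showed that recurrent neural networks (RNNs) with time-dependent weights are super-Turing [1]. Maass, Orponen and Sontag showed that analog noise reduces finite networks to finite automata, or to less [2, 3].

The plastic networks of Ref. 1 do not reconcile these facts. Their weight changes are prescribed from outside, their working memory lies in the exact activation values of analog cells, and their power is lost under analog noise. The authors ask what can be obtained from specific mechanisms such as Hebb's rule. This leads to a basic test of the thesis that plasticity is a source of computational power. Can a finite network with bounded weights, all of whose neurons remain noisy forever, become universal by following a local learning rule? If so, when?

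We answer both questions for Hebb's rule, under repeated presentation of the input. A nonincreasing learning rate permits universal computation if and only if it tends to zero and has a divergent sum. These are the familiar step-size conditions of stochastic approximation [4, 5]. No rate of decay and no further regularity are needed. When the conditions fail, only regular languages remain. Table 1 summarizes the results.

**Table 1.** Languages decided by noisy Hebbian networks with repeated input.

| Static weights | $\eta_t\not\to0$, or $\sum\eta_t<\infty$ | $\eta_t\to0$ and $\sum\eta_t=\infty$ | $\eta_t=(t+1)^{-\alpha}$, $\alpha\in(0,1)\cap\mathbb Q$, exponential time |
|---|---|---|---|
| $\mathbb Q$ | at most regular | all recursive languages | **PSPACE** |
| $\mathbb R$ | at most regular | all languages | **PSPACE/poly** |

A small learning rate averages out noise, but this does not by itself yield the result. The network knows neither the schedule nor the precision that its input requires. Its early history is random, and if the rate decays very slowly, its entire memory is erased infinitely often. It must therefore find, again and again, a scale that is fine enough for the computation and coarse enough for the current noise. In our construction, two synapses form an oscillator whose amplitude supplies this scale. A weak damping drives the amplitude to zero, and the noise itself prevents it from becoming too small.

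## 2. The Model

A *Hebbian network* has finitely many cells $x_i(t)\in\{-1,1\}$, one of which is the output $y$. It has two input lines $(u_1,u_2)=(u_d,u_v)$, for data and validation, with values in $\{-1,1\}$. The cells are updated by

$$x_i(t+1)=\operatorname{sgn}\Big(\sum_j a_{ij}(t)x_j(t)+\sum_j b_{ij}u_j(t)+c_i+\xi_i(t)\Big).\tag{1}$$

The argument of sgn, without the noise $\xi_i(t)$, is the *potential* of the cell. Some of the synapses $a_{ij}$ are designated as *Hebbian* [6] and obey

$$a_{ij}(t+1)=\Big[a_{ij}(t)+\eta_t\big(x_i(t+1)\,x_j(t+1)+\nu_{ij}(t)\big)\Big]_{-1}^{1},\tag{2}$$

where the brackets denote clipping to $[-1,1]$. All other weights and biases are static. The network is *rational* if its static weights, biases and initial weights are rational, and *real* in general.

All noise variables are independent. The $\xi_i(t)$ have a common centered Gaussian or logistic law, of any fixed positive rational scale. The $\nu_{ij}(t)$ are uniform on $[-\nu,\nu]$, for any fixed rational $\nu\ge0$. Since the potentials are bounded, every cell takes each of its two values, at every step, with probability bounded away from zero.

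A *schedule* is a nonincreasing sequence $(\eta_t)_{t\ge0}$ in $[0,1]$, shared by all Hebbian synapses. It is *admissible* if

$$\eta_t\to0\qquad\text{and}\qquad\sum_t\eta_t=\infty.$$

We identify bits with signs. A word $u$ of length $n\ge1$ is presented periodically. For $n$ steps, $u_d$ carries its letters and $u_v=1$. Both lines then take the value $-1$ for one step, called the *separator*, and the presentation starts again.

Let $\chi_L(u)=1$ if $u\in L$, and $\chi_L(u)=-1$ otherwise. A network *decides $L$ in time $f$* if, for every word $u$,

$$\Pr[y(t)=\chi_L(u)]\ge 2/3$$

at all multiples $t$ of $n+1$ with $t\ge f(n)$. It *decides* $L$ if this holds for some $f$. *Exponential time* means $f(n)=2^{\mathrm{poly}(n)}$.

## 3. Plasticity and Noise in RNNs: Previous Work

Noiseless saturated-linear RNNs are Turing equivalent with rational weights and super-Turing with real weights [7, 8]. Prescribed plasticity can replace the real weights.

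**Theorem 1 ([1]).** *Noiseless saturated-linear RNNs with arbitrary bounded time-dependent weights decide exactly* **P/poly** *in polynomial time, and all languages in exponential time.*

Noise changes this picture. A language is *definite* if the membership of a long word depends only on a suffix of fixed length.

**Theorem 2 ([3]).** *Finite static RNNs with Gaussian noise on every gate, reading their input once and in real time, recognize only definite languages with bounded error.*

Related bounds hold for other noise laws [2, 9]. Theorem 8(a) of Ref. 1 applies them to plastic networks by including the weights in a state perturbed by noise of fixed law. In our model, the noise on the cells has a fixed law, but it reaches the weights only through the learning rule. Cabessa later obtained Turing completeness from a specially designed timing-dependent rule, in a noiseless network [10].

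Our proof passes through the simulation of machines by differential equations, which goes back to Branicky's alternation of two registers [11] and to Ref. 12. Three recent works are closest to this part of the argument.

- Bournez characterizes **PSPACE** by perturbed polynomial dynamics on a compact box, using comparators, a small scale parameter and a resetting halt [13]. The initial state and the scale are supplied exactly, and the perturbations must stay below a power of that scale.
- Korda uses restarted counter machines, whose steps do not amplify errors, to prove that Lyapunov stability is undecidable [14].
- Cotler and Rubinfien construct a polynomial computer that tolerates persistent forcing, with unbounded variables and a prepared initial state [15].

Our deterministic simulation shares these devices. Here, however, neither an initial state nor a scale is supplied, and no small bound on the perturbation holds forever.

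We also use the multiplication of means by independent random pulses [16], and the averaging method for slow synapses [5, 17]. The relation between noise and memory in Theorem 6 below agrees with the space–noise tradeoff of Ref. 18.

## 4. Results

### 4.1. *The dichotomy*

The main result states that Hebbian plasticity restores universality.

**Theorem 3.** *Let $L$ be a language and $\varepsilon>0$. There is a Hebbian network such that, for every admissible schedule, every initial state of the cells and Hebbian weights, and every repeatedly presented word $u$,*

$$\Pr[y(t)=\chi_L(u)]\ge1-\varepsilon\quad\text{for all sufficiently large }t.$$

*Its static weights and biases are rational, except possibly for one bias. If $L$ is recursive, they are all rational.*

Every tail of an admissible schedule is admissible. The network therefore also recovers from any transient corruption of its cells and Hebbian weights.

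The next result shows that admissibility cannot be weakened.

**Theorem 4.** *Suppose that a real Hebbian network decides $L$ under a schedule that is not admissible. Then, for some $r$, the membership of a word of length at least $r$ depends only on its first $r$ and last $r$ letters. In particular, $L$ is regular.*

Both theorems are proved in Appendix A. Together, they give the dichotomy.

**Corollary 5.** *For any schedule, the following are equivalent:*

(a) *the schedule is admissible;*

(b) *some Hebbian network decides a nonregular language;*

(c) *rational Hebbian networks decide all recursive languages;*

(d) *real Hebbian networks decide all languages.*

### 4.2. *Time bounds and the role of repetition*

With a time bound, the computational power can be determined exactly.

**Theorem 6.** (a) *Under a computable admissible schedule, a language is decided by a rational Hebbian network within a computable time bound if and only if it is recursive.*

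(b) *Let $\eta_t=(t+1)^{-\alpha}$ with rational $0<\alpha<1$. The languages decided in exponential time by rational and by real Hebbian networks are exactly* **PSPACE** *and* **PSPACE/poly**, *respectively.*

Repetition of the input does not by itself provide this power, as Theorem 4 shows for $\eta_t\equiv0$. On the other hand, a single presentation would not suffice.

**Proposition 7.** *If the word is presented only once and followed by separators, no Hebbian network decides parity with probability $2/3$, under any schedule and any time bound.*

The proofs are given in Appendix A.

## 5. Discussion

The networks of Theorem 3 keep no lasting information in their neurons. Their memory lies in the precision of their synapses, and these are written and read only through noisy cells. This precision is not assumed in advance. It grows with time as a result of learning.

The results also separate two roles of plasticity. Hebb's rule provides unbounded working memory. By Theorem 6(a), it provides no nonrecursive information within computable time bounds. When such information is present in a real bias, however, the rule makes all of it accessible in spite of the noise.

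The restrictions of the model matter. The construction uses symmetric noise and exact relations between static weights. It allows synaptic noise proportional to $\eta_t$, but not synaptic noise of fixed size. It gives no halting signal, and under power-law schedules its time bound is exponential in the space of the simulated machine. Finally, the wiring is designed, and we do not claim that biological circuits compute in this way.

## 6. Conclusion

For finite noisy Hebbian networks with repeated input, the learning rate alone determines whether universal computation is possible, and there is no intermediate case. It remains open whether the same dichotomy holds for rules with weight decay or spike-timing dependence, and whether universality can survive small errors in the static weights.

## Appendix A. Proofs of the Results

We first show that Hebbian synapses can follow any rational polynomial vector field, up to positive speed factors (Lemmas 8 and 9). We then design a field that computes from any state in which a certain oscillator is not too small (Lemmas 10–12). Finally, we prove that the noise guarantees this condition (Lemma 13).

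The constants $C,c>0$, and those in $O(\cdot)$ and $\asymp$, may depend on the network and the noise laws. They do not depend on the word or the initial state. Let $\mathcal F_t$ be the history of the network up to time $t$. Let $w(t)$ be the vector of Hebbian weights, and write Eq. (2) as $w(t+1)=[w(t)+\eta_tI(t+1)]_{-1}^1$. Put

$$\tau_t=\sum_{s<t}\eta_s,\qquad \zeta_t=\max(\eta_t,1/\tau_t).$$

For an admissible schedule, all $\eta_t$ are positive and $\zeta_t$ decreases to $0$.

A *frozen* network is one whose weights are held fixed. Since $\xi$ has a bounded density, we have the following coupling principle.

**(C)** Run two networks from the same cell values, with the same inputs and noises. If their weights differ by at most $\epsilon$ as long as their cells agree, then their cells agree for $m$ steps except with probability $Cm\epsilon$.

In particular, a network agrees for $m$ steps with its version frozen at time $t$, except with probability $Cm^2\eta_t$.

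### A.1. *Hebbian synapses follow polynomial fields*

A cell with potential $x$ has mean $\varphi(x)=\mathbb E\operatorname{sgn}(x+\xi)$. The function $\varphi$ is smooth and odd, has positive derivative, and is strictly concave on $[0,\infty)$. Define

$$A(w)=\frac{\varphi(1+w)-\varphi(1-w)}2,\qquad B(w)=\frac{\varphi(1+w)+\varphi(1-w)}2,\qquad\lambda=A(1).$$

Then $A$ is odd, $A'>0$, $B>0$ and $0<\lambda<1/2$. For $x,x'\in\{-1,1\}$,

$$\varphi(wx+x')=A(w)x+B(w)x',\qquad\varphi(x+x')=\lambda(x+x').\tag{A.1}$$

Our networks contain a cell $x_{\rm tr}$ with potential $x_{\rm tr}+u_d$. They also contain a cell $x_\omega$ with constant potential $\varphi^{-1}(\omega)$, where $\omega\in(-1,1)$ is a parameter. Set

$$e(t)=\Big(\frac{1-u_v(t)}2,\ \frac{1-u_v(t)}2\,x_{\rm tr}(t),\ x_\omega(t)\Big).$$

Let $\bar u_1,\bar u_2,\dots$ be the periodic sequence of data values preceding a separator, read backwards. Thus $\bar u_1\cdots\bar u_n$ is the reversed word. Put

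$$\bar u=\sum_{j\ge1}\lambda^j\bar u_j,\qquad\theta=\Big(\frac1{n+1},\frac{\bar u}{n+1},\omega\Big).$$

By Eq. (A.1), $\mathbb E[x_{\rm tr}(s)\mid\mathcal F_t]=\bar u+O(\lambda^{s-t})$ at every separator time $s\ge t$. Hence, uniformly in $t$, $m$ and $u$,

$$\sum_{s=t}^{t+m-1}\mathbb E[e(s)\mid\mathcal F_t]=m\theta+O(1).\tag{A.2}$$

**Lemma 8.** *Let $P_1,\dots,P_d$ be rational polynomials in $(v,e)\in\mathbb R^d\times\mathbb R^3$, affine in $e$. There are a network with $d$ Hebbian synapses $p_j\to q_j$, an integer $\ell$ and a constant $\kappa>0$ such that, when the network is frozen at $w$ and $v_j=A(w_j)$,*

$$\mathbb E[q_j(t+5)p_j(t+4)\mid\mathcal F_t]=v_j,\tag{A.3}$$

$$\mathbb E[I_j(t+\ell)\mid\mathcal F_t]=\kappa B(w_j)P_j(v,e(t)).\tag{A.4}$$

*Frozen or not, $|\mathbb E[I_j(t+1)\mid\mathcal F_t]|\le1/(4\ell)$. All static parameters are rational, except possibly the bias of $x_\omega$.*

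**Proof.** We use three components.

- A *relay* has potential $x$ and mean $\varphi(1)x$. This also holds for a constant $x\in\{0,\pm1\}$ supplied as a bias.
- An *adder* has potential $x+x'$ and mean $\lambda(x+x')$.
- A *multiplier* has four cells with potentials $x+x'-1$, $-x-x'-1$, $x-x'+1$ and $x'-x+1$, followed by two layers of adders. The four means sum to $(3\varphi(1)-\varphi(3))xx'$. After three steps, the output thus has mean $\kappa_0xx'$, where $\kappa_0>0$ by concavity.

*One synapse.* Let $c$ be a cell of potential $0$, that is, a fair coin. Let $m$ be a control cell, specified below. Feed $c$ and $m$ to a multiplier with output $\hat m$. Feed $c$ also to a chain of three relays, and let the last relay drive $p$ with a small rational weight $\epsilon_0>0$. Give $q$ the potential $wp+\hat m$.

Condition on $\mathcal F_{t+1}$, and write $c,m$ for the values at time $t+1$. At time $t+4$, the cells $\hat m$ and $p$ and the last relay are independent, because they depend on disjoint noise variables. Their means are $\kappa_0cm$, $\pi$ and $\varphi(1)^3c$, where $\pi$ depends only on the first relay at time $t+1$. With $\mu=\varphi(\epsilon_0)\varphi(1)^3$, Eq. (A.1) gives

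$$\mathbb E[q(t+5)p(t+4)\mid\mathcal F_{t+1}]=A(w)+B(w)\kappa_0\pi mc,$$

$$\mathbb E[q(t+5)p(t+5)\mid\mathcal F_{t+1}]=\mu A(w)\pi c+\mu\kappa_0B(w)m.$$

The coin $c$ is independent of $\mathcal F_t$, $m$ and $\pi$ jointly. Averaging over it proves Eq. (A.3), as well as

$$\mathbb E[I(t+5)\mid\mathcal F_t]=\mu\kappa_0B(w)\,\mathbb E[m(t+1)\mid\mathcal F_t].\tag{A.5}$$

*The control cells.* Substitute the definition of $e$ in the $P_j$, and clear denominators by a common positive factor. Write each resulting polynomial as a sum of $2^K$ monomials with coefficients in $\{0,\pm1\}$, allowing repetitions, for one large $K$.

Give each monomial $2^K$ slots. The first four are read at time $t$. They hold the coefficient and the factors $u_v$, $x_{\rm tr}$ and $x_\omega$, each replaced by $1$ if absent. The $l$th subsequent pair is read at times $t+5l-1$ and $t+5l$. It holds $p_i$ and $q_i$ for a factor $v_i$, and two constants $1$ otherwise. Apply Eq. (A.3) successively, from the last pair to the first. Given $\mathcal F_t$, the expected product of the slots is the value of the monomial.

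Bring the slots to a common time by private chains of relays. Multiply them by a complete binary tree of multipliers, and add the monomials by a complete binary tree of adders. The root is the control cell $m_j$.

The noise variables used in one evaluation of this tree affect the rest of the network only through the root, after all slots have been read. They are therefore independent of the slots. Given the slots, disjoint subtrees are independent. All monomials are attenuated by the same positive factor, since their circuits have the same shape. Thus

$$\mathbb E[m_j(t+\ell-4)\mid\mathcal F_t]=\kappa_1P_j(v,e(t))$$

for some $\ell$ and $\kappa_1>0$ independent of $j$ and $\epsilon_0$. With Eq. (A.5), this proves Eq. (A.4).

Finally, $|\mathbb E[I_j(t+1)\mid\mathcal F_t]|\le\varphi(\epsilon_0)$, and we choose $\epsilon_0$ with $\varphi(\epsilon_0)\le1/(4\ell)$. □

Put $F_j(w)=\kappa B(w_j)P_j(A(w),\theta)$, where $A$ acts coordinatewise. Define $\beta$ by $\beta(A(x))=\kappa A'(x)B(x)$. On $A([-2,2])$, it is smooth and lies between two positive constants.

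**Lemma 9.** *Let $\Theta=\tau_{t_2}-\tau_{t_1}$ be sufficiently large, and suppose that $\eta_{t_1}\le\Theta^{-12}$. With probability at least $1-C/\Theta$, there is a Lipschitz path $v$ on $[\tau_{t_1},\tau_{t_2}]$, starting at $A(w(t_1))$, such that $v(\tau_s)=A(w(s))+O(\Theta^{-2})$ and, almost everywhere,*

$$\dot v_j=\beta(v_j)P_j(v,\theta)+O(\Theta^{-2})-R_j.\tag{A.6}$$

*The clipping terms $R_j$ satisfy $R_jv_j\ge0$ and vanish where $|v_j|\le\lambda/2$.*

**Proof.** Let $E_t=\sum_{s=t_1}^{t-1}\eta_s(I(s+1)-F(w(s)))$. Write $\eta=\eta_{t_1}$, and cut time into blocks of $m=\lceil\eta^{-1/3}\rceil$ steps.

Consider a block starting at $s_0$. In the network frozen at $s_0$, the partial sums of $\mathbb E[I(s+1)\mid\mathcal F_{s_0}]-F(w(s_0))$ are bounded, by Eqs. (A.2) and (A.4). By summation by parts and (C), the increment of $E$ over the block has conditional mean

$$O\Big(\eta_{s_0}+m^2\eta\sum_{\rm block}\eta_s\Big).$$

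By monotonicity, the numbers $\eta_{s_0}$ sum to at most $\eta+\Theta/m$. The conditional means therefore contribute $O(\eta^{1/3}\Theta)$ in total.

The centered block increments form a martingale of total variance $O(m\eta\Theta)$. Within a block, $E$ moves by $O(m\eta)$. Doob's inequality gives

$$\mathbb E\max_{t\le t_2}|E_t|=O(\eta^{1/3}\Theta)=O(\Theta^{-3}).$$

Thus $\max|E_t|\le\Theta^{-2}$, except with probability $C/\Theta$.

On this event, interpolate $w(s)-E_s$ linearly at the times $\tau_s$. The resulting path $\tilde w$ has derivative $F(\tilde w)+O(\Theta^{-2})$, apart from clipping. Clipping acts only near $\pm1$ and points inwards. Take $v=A(\tilde w)$. □

### A.2. *A field that restarts its own computation*

We repeatedly use the following fact, obtained by differentiating the distance to an interval.

**(R)** Suppose that $\dot x=\gamma(x^*-x)+\epsilon$, where $\gamma\ge0$ and the target $x^*$ stays in an interval $J$. The final distance from $x$ to $J$ is at most $e^{-\int\gamma}$ times the initial distance, plus $\int|\epsilon|$. A clipping term does not affect this bound if $J\subseteq[-\lambda/2,\lambda/2]$.

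Our clock is a rotation that slows down near three lines. For $(a,b)\in\mathbb R^2$ and an integer $K\ge1$, put $\rho=a^2+b^2$, $(l_1,l_2,l_3)=(b,\,a-b,\,a)$, and

$$\Omega_K=\rho^{6K+3}+(l_1l_2l_3)^2,\qquad g_{K,j}=\rho^{2K+1}\prod_{i\ne j}l_i^2.$$

**Lemma 10.** *Suppose that, on an interval,*

$$\dot a=-\beta_1\Omega_Kb+\epsilon_1,\qquad\dot b=\beta_2\Omega_Ka+\epsilon_2,$$

*with $\beta_1,\beta_2\asymp1$, $\rho\asymp r$ and $\int|\epsilon|=O(r^{3K+1})$. If $r$ is small enough, the interval splits into phases whose types follow the cyclic order $1,2,3$, with these properties:*

(i) *every phase lasts $O(r^{-3K-3})$;*

(ii) *in a phase of type $j$, $g_{K,j}>0$ and $\int g_{K,i}=O(r^{2K})$ for $i\neq j$;*

(iii) *in a complete phase of type $j$, that is, one other than the first and the last, $\int g_{K,j}\asymp r^{-K}$.*

*If the initial angle of $(a,b)$ is close to $0$, the first phase has type $1$.*

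**Proof.** The angle $\psi$ satisfies

$$\dot\psi=\Omega_K\,\frac{\beta_2a^2+\beta_1b^2}\rho+\epsilon',\qquad\int|\epsilon'|=O(r^{3K+1/2})\le r^{3K}.$$

Put $\tilde\psi=\psi-\int\epsilon'$. The forms $l_1,l_2,l_3$ vanish at the angles $0,\pi/4,\pi/2$ modulo $\pi$. Let $\operatorname{dist}$ denote the distance to these angles. Then

$$\dot{\tilde\psi}\asymp\Omega_K\asymp r^3\big(r^{6K}+\operatorname{dist}(\psi)^2\big)\asymp r^3\big(r^{6K}+\operatorname{dist}(\tilde\psi)^2\big).$$

Say that the phase has type $j$ while the zero nearest to $\tilde\psi$ belongs to $l_j$. By integration, a complete phase has duration $\asymp r^{-3K-3}$, and the upper bound holds for every phase. In a phase of type $j$, we have $g_{K,j}\asymp r^{2K+3}$. For $i\ne j$, the factor $l_j^2$ gives $g_{K,i}\le Cr^{2K}\dot{\tilde\psi}$. The claims follow. □

A *counter machine with oracle $\theta$* has finitely many integer registers, initially zero. It can increment a register, decrement it, or test whether it is positive. It can also ask whether $X_i\theta_j>X_{i'}$, for two registers $X_i,X_{i'}$. It has *cost at most $S$* on $\theta$, where $S\ge1$, if it halts within $S$ steps with an answer $\pm1$, and every query satisfies $|X_i\theta_j-X_{i'}|\ge1/S$.

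Such a machine can be written as

$$X^{(0)}=0,\qquad X^{(m+1)}=G\big(X^{(m)},\operatorname{sgn}T(X^{(m)},\theta)\big),$$

with rational polynomial maps $T$ and $G$. To do so, add an instruction counter and an answer register $X_{\rm ans}$. For each query instruction, add a flag $X_f$, equal to $1$ at that instruction and to $0$ elsewhere. We may assume that the first instruction is not a query.

The components of $T$ are the tests $2X_i-2j-1$, for the finitely many relevant integers $j$, and the tests $X_f(X_i\theta_j-X_{i'})+1-X_f$. Along the run, they all have modulus at least $1/S$, and their signs determine the next step.

For each sign vector $Z$, the $i$th component of $G(\cdot,Z)$ is either a constant or $X_i$ plus a constant. At a halting instruction, we take $G(\cdot,Z)$ to be a constant map. It keeps the instruction, writes the answer and clears the other registers. We extend $G$ multilinearly in $Z$.

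Define three fields in the variables $(X,Y,Z)$, with all unlisted derivatives equal to zero:

$$V_1:\ \dot X=Y-X,\ \ \dot Z=-Z;\qquad V_2:\ \dot Z_i=T_i(X,\theta)(1-Z_i^2);\qquad V_3:\ \dot Y=G(X,Z)-Y.$$

Let $D\ge1$ bound their degrees, and put $M=6D+8$. Introduce a scale $h$ and variables $z=(z_1,z_2,z')$, where $z'$ represents $h\cdot(X,Y,Z)$. The coordinate representing $hX_{\rm ans}$ is denoted by $z_{\rm ans}$. With $\Omega_D$ and $g_{D,j}$ evaluated at $(a',b')=(h+z_1,z_2)$, put

$$W(h,z,\theta)=\Big(-\Omega_Db',\ \ \Omega_Da',\ \ \sum_{j=1}^3g_{D,j}\,h^{D+1}V_j(z'/h,\theta)\Big).$$

This is a rational polynomial map, affine in $\theta$.

**Lemma 11.** *Let the machine have cost at most $S$, and let $0<h\le S^{-4}$ be a sufficiently small constant. Suppose that*

$$\dot z_i=\beta(z_i)W_i(h,z,\theta)+\epsilon_i-R_i$$

*on an interval of length at least $h^{-6D-7}$, with $|z(0)|+\int|\epsilon|=O(h^M)$. Then $z=O(h^{3/4})$ throughout. At the end, $z_{\rm ans}$ has the sign of the answer and modulus at least $h/2$.*

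**Proof.** We argue up to the first time that a coordinate reaches modulus $\lambda/2$, so that $R=0$. The estimates will show that this time never occurs.

The quantity

$$\int_0^{a'}\frac{x\,dx}{\beta(x-h)}+\int_0^{b'}\frac{x\,dx}{\beta(x)}\asymp a'^2+b'^2$$

is conserved when $\epsilon=0$. In general, its square root changes by $O(\int|\epsilon|)$. Hence $a'^2+b'^2\asymp h^2$, and Lemma 10 applies with $r=h^2$ and $K=D$. There are at least $c/h\ge3(S+5)$ phases, and the first has type 1.

Put $\varrho=h^2$. During a phase of type $j$, each coordinate of $(X,Y,Z)=z'/h$ follows $V_j$ with its own speed factor $\gamma=\beta h^Dg_{D,j}$. The remaining terms have total absolute integral $O(h^{4D-1}+h^{M-1})\le\varrho$. In a complete phase, $\int\gamma\ge c/h$.

We claim that, at the end of the $m$th phase of type 1, counted from $0$,

$$Z=O(\varrho),\qquad E_m:=\|X-X^{(m)}\|_\infty=O(S^2\varrho).$$

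For $m=0$, all variables are $O(\varrho)$. Assume the claim for $m$, and follow the next three phases.

*Type 2.* The gradients of the tests are $O(S)$. Thus $T_i(X,\theta)$ differs from its correct value by $O(S^3\varrho)$. This is at most $1/(2S)$, since $S^4\varrho\le h$. Suppose that the correct value is positive, the other case being symmetric. Let $\tilde Z$ be $Z_i$ minus the perturbation accumulated in this phase. While $-1/4\le\tilde Z\le1-2\varrho$,

$$\dot{\tilde Z}\ge\frac{\gamma}{8S}(1-\tilde Z),$$

and $\tilde Z$ decreases whenever it exceeds $1+\varrho$. Since $\int\gamma/S\ge ch^{-3/4}$, the variable $Z_i$ ends within $3\varrho$ of $1$.

*Type 3.* The target $G(X,Z)$ stays within $E_m+CS\varrho$ of $X^{(m+1)}$. By (R), the same bound holds for $Y$ at the end, with a larger $C$.

*Type 1.* By (R), $X$ copies $Y$ and $Z$ returns to $0$, up to $O(\varrho)$.

Thus $E_{m+1}\le E_m+CS\varrho$. At a halting instruction, the selected map is constant, so $E_{m+1}\le CS\varrho$. This proves the claim for all $m$.

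The variables $X,Y,Z$ remain $O(S)$, so $z=O(hS)=O(h^{3/4})$. From cycle $S+2$ onwards, the answer coordinates of $X$ and $Y$ both stay within $1/2$ of the answer. □

We now let a second clock choose the scale, restart the machine and report its answer. Put

$$\delta=\frac1{12(3M+5)},\qquad k=\frac2\delta.$$

In the variables $v=(a,b,h,z,o)$, write $\rho=a^2+b^2$, $\Omega=\Omega_M(a,b)$ and $g_j=g_{M,j}(a,b)$. Define

$$\begin{aligned}P_a&=-\Omega b-\rho^ka,&P_b&=\Omega a-\rho^kb,&P_h&=g_1(\rho-h),\\P_z&=-g_1z+g_2W(h,z,\theta),&P_o&=g_3z_{\rm ans}.\end{aligned}\tag{A.7}$$

The *energy* of this clock is

$$H=\int_0^a\frac{x\,dx}{\beta(x)}+\int_0^b\frac{x\,dx}{\beta(x)}\asymp\rho.$$

Along the unperturbed equation, $\dot H=-\rho^{k+1}$.

**Lemma 12.** *There is a constant $C_0$ with the following property. Let the machine have cost at most $S$, and let $\Theta\ge C_0S^{8k+8}$. Let $v$ satisfy Eqs. (A.6) and (A.7) on an interval of length $\Theta$, with initial energy at least $\Theta^{-12\delta}/4$. Then, at the end, $o$ has the sign of the answer and $|o|\ge\lambda/3$.*

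**Proof.** We have $\dot H=-\rho^{k+1}+O(\Theta^{-2})$, apart from a nonpositive clipping term that vanishes for small $H$.

While $H\le\Theta^{-12\delta}$, we have $|\dot H|=O(\Theta^{-2})$. Hence $H$ never falls below $\Theta^{-12\delta}/5$. While $H\ge\Theta^{-1/(2k+2)}$, we have $\dot H\le-c\,\Theta^{-1/2}$. The final energy $r$ therefore satisfies

$$\tfrac15\,\Theta^{-1/(3M+5)}\le r\le\Theta^{-1/(2k+2)}.$$

Consequently $\Theta^{-2}=O(r^{6M+10})$ and $r^{-3M-4}\le\Theta$. By the choice of $C_0$, we can make $rS^4$ as small as required.

Consider the final subinterval of length $r^{-3M-4}$. While $H\in[r/2,2r]$, we have $|\dot H|=O(r^{6M+10})$. Going backwards from the end, $H$ thus stays in this range throughout the subinterval. There, the perturbations and the damping terms have total absolute integral $O(r^{3M+6})$. Lemma 10 applies with $K=M$ and gives at least $c/r$ phases. Consider three successive complete phases of types 1, 2 and 3.

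*Reset.* By (R), whatever the earlier values, the first phase ends with $z=O(r^{2M})$ and $h=h_0\asymp r$.

*Run.* In the second phase, $h=h_0+O(r^{2M})$. Use $\int g_2$ as the time variable. The phase then has length $\asymp r^{-M}$, which exceeds $h_0^{-6D-7}$. Replacing $h$ by $h_0$ in $W$ creates an error of total integral $O(r^{2M}r^{-M})=O(h_0^M)$. The other errors are smaller. Lemma 11 applies, and $z_{\rm ans}$ ends with the correct sign and modulus at least $h_0/2$.

*Report.* In the third phase, $z$ moves by $O(r^{2M})$. Suppose that the answer is $+1$, the other case being symmetric. Then $P_o>0$ and $\int\beta P_o\ge cr^{1-M}$. Clipping cannot push $o$ down while $o\le\lambda/2$. Hence $o$ ends above $\lambda/2-O(r^{2M})$.

Apply this to the last complete phase of type 3. At most three phases follow it. Those of types 1 and 2 preserve the bound on $o$, up to $O(r^{2M})$. A final incomplete phase of type 3 follows a complete reset and run, so it pushes $o$ in the correct direction. □

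### A.3. *The noise keeps the clock running*

From now on, we consider the network given by Lemma 8 for the field (A.7). Every point with $\rho=0$ is an equilibrium of this field, so the energy condition of Lemma 12 must come from the noise.

The next lemma is related to nonconvergence theorems for stochastic approximation [19]. Here, however, the set to be avoided is attracting, and we need a quantitative bound at each late time. We use a backward supersolution, in the spirit of estimates for controlled martingales [20], together with the standard correction for dependent noise [21].

**Lemma 13.** *For every admissible schedule, the probability that the energy at time $t$ is at most $\zeta_t^\delta$ tends to $0$, uniformly in the word and the initial state. The convergence is effective if the schedule is computable.*

**Proof.** In this proof, $w$, $I$ and $F$ refer only to the two synapses representing $a$ and $b$. These components of $F$ involve neither the other synapses nor the input. As a function of $w$, the energy is smooth, satisfies $H\asymp|w|^2$, and has a positive definite Hessian at $0$. Also $\nabla H\cdot F=-\rho^{k+1}$. We consider only times at which $\eta_t$ is sufficiently small.

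*Step 1: one-step estimates.* Define

$$\tilde w_t=w(t)+\sum_{j=0}^{\ell-1}\eta_{t+j}\big(\mathbb E[I(t+j+1)\mid\mathcal F_t]-F(w(t))\big),\qquad H_t=H(\tilde w_t).$$

Both $\tilde w_t-w(t)$ and $\tilde w_{t+1}-\tilde w_t$ are $O(\eta_t)$. Hence

$$|H_{t+1}-H_t|\le C\eta_t\big(\sqrt{H_t}+\eta_t\big).\tag{A.8}$$

By Eq. (A.4) and (C), $\mathbb E[I(t+\ell)\mid\mathcal F_t]=F(w(t))+O(\eta_t)$. When clipping is impossible at step $t$, subtracting the two definitions gives

$$\tilde w_{t+1}-\tilde w_t=\eta_tF(\tilde w_t)+\eta_t\Xi_{t+1}+O(\eta_t^2),$$

where

$$\Xi_{t+1}=\sum_{j=0}^{\ell-1}\frac{\eta_{t+j}}{\eta_t}\Big(\mathbb E[I(t+j+1)\mid\mathcal F_{t+1}]-\mathbb E[I(t+j+1)\mid\mathcal F_t]\Big).$$

This is a bounded martingale difference. By the bound $1/(4\ell)$ of Lemma 8, each of its coordinates is within $1/2$ of the corresponding coordinate of $I(t+1)$. The latter has conditional second moment at least $1$. Therefore $\mathbb E[|\Xi_{t+1}|^2\mid\mathcal F_t]\ge1/4$.

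Taylor's formula now bounds $\mathbb E[H_{t+1}-H_t\mid\mathcal F_t]$ below by

$$c\eta_t^2-C\eta_t^2\big(\sqrt{H_t}+\eta_t\big)-C\eta_tH_t^{k+1}.$$

Since $C\sqrt H\le c/4+C'H$, there is $c_1>0$ such that

$$\mathbb E[H_{t+1}-H_t\mid\mathcal F_t]\ge2c_1\eta_t^2-C\eta_t^2H_t-C\eta_tH_t^{k+1}.\tag{A.9}$$

When clipping is possible, $H_t$ is bounded below by a positive constant. Equation (A.9) then follows from Eq. (A.8) by enlarging $C$.

*Step 2: Laplace transforms.* Put $\Lambda_t(V)=\mathbb E\,e^{-H_t/V}$, which is nondecreasing in $V$. Let $K_0$ be a large constant. For $K_0\eta_t^2\le V\le1$, write $x=\eta_t^2/V$. Hoeffding's lemma and Eqs. (A.8) and (A.9) yield

$$\mathbb E[e^{-H_{t+1}/V}\mid\mathcal F_t]\le\exp\Big(-(1-Cx)\frac{H_t}V-2c_1x+Cx^2+\frac{C\eta_tH_t^{k+1}}V\Big).$$

As $x\le1/K_0$, we may assume that $Cx^2\le c_1x$ and $1-Cx\ge e^{-C_1x}\ge1/2$ for a constant $C_1$.

Let $Q$ denote the last term in the exponent. Since $H_t$ is bounded and $\eta_t$ is small, $Q\le H_t/(4V)$. By $e^Q-1\le Qe^Q$, removing $Q$ changes the right-hand side by at most $Qe^{-H_t/(4V)}\le C\eta_tV^k$. Hence

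$$\Lambda_{t+1}(V)\le e^{-c_1x}\Lambda_t(Ve^{C_1x})+C\eta_tV^k.\tag{A.10}$$

*Step 3: backward iteration.* Fix $\Gamma>0$ and a large time $t$. Starting from $V_t=\zeta_t^\delta$, define for $s=t-1,t-2,\dots$

$$U_s=\max(V_{s+1},K_0\eta_s^2),\qquad x_s=\eta_s^2/U_s,\qquad V_s=U_se^{C_1x_s}.$$

Let $t_0$ be the largest $s$ with $x_s+\dots+x_{t-1}\ge\Gamma$, or $0$ if there is none. Then $x_{t_0}+\dots+x_{t-1}\le\Gamma+1$. By backward induction and the monotonicity of the schedule,

$$U_s\le e^{C_1\Gamma}\max(\zeta_t^\delta,K_0\eta_s^2)\qquad(t_0\le s<t).\tag{A.11}$$

Let $t^*$ be the largest $s<t$ with $K_0\eta_s^2\ge\zeta_t^\delta$. It tends to infinity with $t$, because every $\eta_s$ is positive. By Eq. (A.11), each $s\in[t_0,t^*]$ has $x_s\ge e^{-C_1\Gamma}/K_0$. Thus $t_0\ge t^*-C_\Gamma$, and $t_0\to\infty$.

For large $t$, the sum of the $x_s$ therefore does reach $\Gamma$, and $U_s\le1$ for $t_0\le s<t$. Iterating Eq. (A.10), with $V=U_s$ at step $s$, gives

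$$\Lambda_t(\zeta_t^\delta)\le e^{-c_1\Gamma}+C\sum_{s=t_0}^{t-1}\eta_sU_s^k.$$

By Eq. (A.11), $U_s\le C_\Gamma\max(\tau_t^{-\delta},\eta_s^\delta)$. Recall that $k\delta=2$. If the first term of the maximum is larger, then $\eta_sU_s^k\le C_\Gamma\eta_s\tau_t^{-2}$. Otherwise, $\eta_sU_s^k=x_sU_s^{k+1}/\eta_s\le C_\Gamma x_s\eta_s$. It follows that

$$\Lambda_t(\zeta_t^\delta)\le e^{-c_1\Gamma}+C_\Gamma\big(\tau_t^{-1}+\eta_{t_0}\big).$$

Finally, $H(w(t))\le\zeta_t^\delta$ implies $H_t\le2\zeta_t^\delta$ for large $t$. This event has probability at most $e^2\Lambda_t(\zeta_t^\delta)$. Let $t\to\infty$, and then $\Gamma\to\infty$. For a computable schedule, each of the limits used above is effective. □

**Proposition 14.** *Fix a counter machine, a parameter $\omega$ and $\varepsilon>0$. There are a Hebbian network, rational except possibly for the bias of $x_\omega$, and a delay $\ell'$ with the following property. For every admissible schedule, there are a time $t_*$ and a function $\Theta(t)\to\infty$ such that, for every word and initial state, $y(t+\ell')$ equals the machine's answer with probability at least $1-\varepsilon$, provided that the machine has cost at most $S$ on $\theta$ and*

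$$t\ge t_*,\qquad\Theta(t)\ge C_0S^{8k+8}.$$

*For a computable schedule, $\Theta(t)\to\infty$ effectively. For $\eta_t=(t+1)^{-\alpha}$ with $0<\alpha<1$, there is $c_\alpha>0$ such that $\Theta(t)\ge t^{c_\alpha}$ for large $t$.*

**Proof.** For large $t$, let $t'$ be the largest $s\in[1,t)$ with $\tau_t-\tau_s\ge\zeta_s^{-1/12}$. Every fixed $s$ eventually qualifies, so $t'\to\infty$. Put $\Theta(t)=\tau_t-\tau_{t'+1}$. By the choice of $t'$,

$$\zeta_{t'}^{-1/12}-1\le\Theta<\zeta_{t'+1}^{-1/12}.$$

The first inequality gives the growth assertions, since $t'\ge t/2$ for large $t$ in the power-law case. The second gives $\eta_{t'+1}\le\Theta^{-12}$.

By Lemma 13, with probability tending to $1$, the energy at time $t'+1$ is at least

$$\zeta_{t'}^\delta-C\eta_{t'}\ge\zeta_{t'}^\delta/2\ge\Theta^{-12\delta}/4.$$

Apply Lemmas 9 and 12 between the times $t'+1$ and $t$. For $t\ge t_*$, with probability at least $1-\varepsilon/4$, the value $A(w_o(t))$ has the correct sign and modulus at least $\lambda/4$.

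It remains to read this sign. In the network frozen at time $t$, consider the products $q_o(t+5l)\,p_o(t+5l-1)$ for $1\le l\le J$. By Eq. (A.3), they are conditionally independent signs of mean $A(w_o(t))$. For a large fixed odd $J$, their majority errs with probability at most $\varepsilon/4$.

Add a feedforward threshold circuit, with delay lines, that computes this majority at the cell $y$. Choose its weights to be integers so large that the noise corrupts one evaluation with probability at most $\varepsilon/4$. This circuit does not feed back into the rest of the network. By (C), unfreezing costs $O(\eta_t)$, which is at most $\varepsilon/4$ for $t\ge t_*$. □

### A.4. *Proofs of the main statements*

**Proof of Theorem 3.** We first show that a counter machine can recover the word from $\theta$.

It finds $n$ by asking whether $(2m+1)\theta_1>2$ for $m=1,2,\dots$. The first positive answer occurs at $m=n+1$, and all gaps are at least $1/(n+1)$.

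Since $\lambda<1/2$, the number $\bar u-\sum_{j<i}\lambda^j\bar u_j$ has sign $\bar u_i$ and modulus at least $(1-2\lambda)\lambda^i$. Choose $p=O(n)$ with $2^p(1-2\lambda)\lambda^n\ge2$. Knowing the first $i-1$ digits, compute an integer $N$ within $1$ of $2^p\sum_{j<i}\lambda^j\bar u_j$, and ask whether $2^p(n+1)\theta_2>N$. The answer gives $\bar u_i$, with gap at least $1$. For our noise laws, $\lambda$ is computable in polynomial time, so this procedure uses polynomial space.

Similarly, let $\omega=\sum_{j\ge1}\omega_j4^{-j}$ with $\omega_j=\pm1$. Comparing $4^i\theta_3$ with $\sum_{j<i}4^{i-j}\omega_j$ gives $\omega_i$, with gap at least $2/3$.

A halting Turing computation in space $s$ can be carried out by a counter machine in $2^{O(s)}$ steps, by storing the tapes as integers [22]. If $L$ is recursive, take $\omega=0$, recover $u$ and run a decision procedure. For arbitrary $L$, let $\omega_j$ be the value of $\chi_L$ on the $j$th word, recover $u$ and read the corresponding digit. In both cases, the cost is finite for every word. Proposition 14 concludes the proof. □

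**Proof of Theorem 4.** Call a step *erasing* if all the $\xi_i(t)$ exceed a fixed bound on the moduli of the potentials, and all the $\nu_{ij}(t)$ are nonnegative. Steps are erasing independently, with a fixed positive probability. After such a step, all cells equal $1$. A nonadmissible schedule falls into one of two cases.

*Case 1: $\eta_t\to\eta>0$.* At the constant rate $\eta$, a run of $\lceil2/\eta\rceil$ erasing steps sets all cells and Hebbian weights to $1$. Choose $r$ such that $r$ steps contain such a run with probability at least $9/10$. By (C), the last $r$ steps before time $t$ agree with those at constant rate, with probability tending to $1$. At the end of a presentation, $\Pr[y(t)=1]$ is thus within $1/10+o(1)$ of a number determined by the last $r$ letters.

*Case 2: $\sum\eta_t<\infty$.* Choose $m$ such that $m$ steps contain an erasing step with probability at least $19/20$. Choose $r\ge m$ such that $Cm\sum_{s\ge r}\eta_s\le1/20$. For $t\ge r+m$, run the last $m$ steps with the weights frozen at $w(r)$. By (C), this changes the output with probability at most $1/20$. Replacing the cell values at time $t-m$ by $1$ costs at most another $1/20$. The law of $w(r)$ depends only on the first $r$ letters. At the end of a presentation, $\Pr[y(t)=1]$ is therefore within $1/10$ of a number determined by the first and last $r$ letters.

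In either case, two words sharing these letters have late acceptance probabilities within $1/5+o(1)$ of each other. Since $1/5<1/3$, they cannot be classified differently. □

**Proof of Theorem 6.** For a recursive language, the machine in the proof of Theorem 3 has computably bounded cost. Proposition 14 then gives a computable time bound.

For a language in **PSPACE**, the cost is $2^{\mathrm{poly}(n)}$. The same holds for **PSPACE/poly**, if the digits of $\omega$ list the advice strings, padded to a fixed polynomial length. Since $\Theta(t)\ge t^{c_\alpha}$, these languages are decided in exponential time.

Conversely, consider a network up to time $T$. Round its parameters, its weight increments and its firing probabilities to $p$ binary places, discretizing the variables $\nu_{ij}$ accordingly. As long as the cells agree, the weights differ by $O(T2^{-p})$. By (C), the acceptance probability changes by $O(T^2\,2^{-p})$. This is less than $1/20$ for some $p=O(\log T)$.

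The rounded network is a time-dependent Markov chain with $T^{O(1)}$ states. In case (a), its acceptance probability can be computed, so the language is recursive.

In case (b), $T=2^{\mathrm{poly}(n)}$, and the transition probabilities are computable in polynomial space. For a real network, the rounded parameters are supplied as polynomial advice. Compute entries of the product of the $T$ transition matrices by recursive halving, as in Savitch's theorem [23]. The recursion has polynomial depth, and each level amplifies rounding errors by at most $2^{\mathrm{poly}(n)}$. Polynomially many bits per level therefore suffice. The language belongs to **PSPACE** or **PSPACE/poly**, respectively. □

**Proof of Proposition 7.** A letter presented during an erasing step has no effect on the cells or the weights. Let $p>0$ be the probability of such a step, and choose a word of length $n$ uniformly at random. Condition on the noises. If one of the first $n$ steps is erasing, the whole run is independent of the parity of the word. The average probability of a correct answer is thus at most $\frac12+\frac12(1-p)^n$, which is below $2/3$ for large $n$. □
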